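\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\Wm}{W_{\mathrm{mix}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Computation over a classical-quantum multiple access channel:
a short proof by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computation code for a two-sender classical-quantum multiple access
channel (cq-MAC), the receiver recovers only the modulo sum of two
independent uniform messages. For memoryless channels with inputs in
$\bF_p$ and the average error criterion, Hayashi and V\'azquez-Castro
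proved that the optimal rate is at least $I(A\oplus B;Y)$ under
independent uniform inputs, and at most the smaller single-sender
capacity. This work gives a short proof of their theorem. The receiver
tests each possible value of each digit of the sum by projecting onto a
span of typical subspaces. For a random affine code, the span belonging
to a wrong value is independent of the received state, so that its
dimension alone controls the error. With a finite-dimensional output, the
lower bound then follows from the classical Hoeffding bound and the
triangle inequality. The upper bound is a standard single-sender
converse, and a truncation extends both bounds to every separable output
space.
\end{abstract}

\section{Introduction}
A node of a communication network often needs only a function of the
messages sent to it. A typical example is a relay through which two users
exchange messages $M_A$ and $M_B$: once it broadcasts $M_A\oplus M_B$,
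each user can subtract their own message. The capacity region of a
classical-quantum multiple access channel (cq-MAC) \cite{WinterMAC} does
not describe this task, because it requires both messages to be decoded.
In the classical case, the senders can do better by sharing a linear code
\cite{KM,NG}. Hayashi and V\'azquez-Castro \cite{HV} studied such
computation (COMP) codes over a cq-MAC, and their main theorem bounds the
optimal rate from below and from above.

The difficulty lies in the lower bound. The paper \cite{HV} first proves
a single-sender coding theorem for affine codes. It analyzes a
square-root measurement with the Hayashi--Nagaoka operator inequality
\cite{HN}, and estimates the resulting terms with the trace inequality
behind the quantum Chernoff bound \cite{Aud}. It then reduces the cq-MAC
to a single-sender channel. Atif, Padakandla and Pradhan \cite{APP}
obtained a more general rate, which allows non-uniform inputs, from nested
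coset codes, the Hayashi--Nagaoka inequality and products of typical
projections; see also \cite{SAPP}. The single-sender step can be
shortened by substituting Cheng's analysis of the pretty-good measurement
\cite{Cheng}, or the sequential decoder of Sen \cite{Sen} and Gao
\cite{Gao}. The former still rests on two noncommutative trace
inequalities. The latter performs exponentially many tests, and its
analysis compresses the received state to a second typical subspace.

A more elementary idea is to count dimensions. Typical subspaces of fewer
codewords than the Holevo information allows span a space that is too
small to hold the average output state. This count drives Winter's greedy
code construction \cite{Winter}, and Farkas \cite{Farkas} used spans of
typical subspaces to decode random codes. The work closest to ours is the
bisection decoder of Rosati and Giovannetti \cite{RG}, which reads the
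message one bit at a time and, in one of its versions, projects onto such
spans. However, these codes consist of greedily or independently chosen
codewords, and have no additive structure with which to compute a sum. In
an affine code the transmitted codeword is in general \emph{determined}
by the others, so the span belonging to the others depends on the
received state.

In this work, we remove this obstacle with one observation. In a random
affine code, the codewords whose $i$-th message digit has a given wrong
value form a uniformly shifted coset, and this \emph{whole set} is
independent of both channel inputs. The dimension count therefore applies
to one digit at a time, directly on the cq-MAC.

\section{Results}
\subsection{Bounds on the computation rate}
A cq-MAC $\cW=\{W_{a,b}\}_{a,b\in\bF_p}$ is a family of density operators
on a separable Hilbert space $\cH$, the output system $Y$. On inputs
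$a,b\in\bF_p^n$ it outputs
$W^{(n)}_{a,b}:=\bigotimes_{j=1}^nW_{a_j,b_j}$. Logarithms have base $2$,
and in calculations we write $+$ for the modulo sum $\oplus$.

A COMP code consists of encoders $\phi_A,\phi_B:\bF_p^\ell\to\bF_p^n$ and
a POVM $\{D_m\}_{m\in\bF_p^\ell}$ on $\cH^{\otimes n}$. Its error
probability is
\begin{align}
\varepsilon:=1-p^{-2\ell}\sum_{m_A,m_B}
\Tr W^{(n)}_{\phi_A(m_A),\phi_B(m_B)}D_{m_A+m_B}.
\end{align}
We call $R$ achievable when some sequence of codes satisfies
$\frac{\ell}{n}\log p\to R$ and $\varepsilon\to0$ as $n\to\infty$, and we
write $C_{\COMP}(\cW)$ for the supremum of such $R$.

The mutual information of an ensemble $\{P(x),\rho_x\}$ with average
$\bar\rho$ is $\sum_xP(x)D(\rho_x\|\bar\rho)$, where $D$ is the relative
entropy. In finite dimension it equals $H(\bar\rho)-\sum_xP(x)H(\rho_x)$,
where $H$ is the von Neumann entropy. Following \cite{HV}, we introduce
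the averaged states
\begin{align}
V_x:=\frac1p\sum_{a\in\bF_p}W_{a,x-a},\qquad
\Wm:=\frac1p\sum_{x\in\bF_p}V_x .
\end{align}
Then $I(A\oplus B;Y)_{P_U\times P_U}$, the mutual information under
independent uniform inputs, is that of the ensemble $\{1/p,V_x\}$.
Similarly, $I(A;Y|B=b)_{P_A}$ is that of $\{P_A(a),W_{a,b}\}$, and
$I(B;Y|A=a)_{P_B}$ is that of $\{P_B(b),W_{a,b}\}$.

\begin{theorem}[{\cite[Theorem 1]{HV}}]\label{T1}
Every cq-MAC $\cW$ as above satisfies
$\underline C_{\COMP}(\cW)\le C_{\COMP}(\cW)\le\overline C_{\COMP}(\cW)$,
where
\begin{align}
\underline C_{\COMP}(\cW)&:=I(A\oplus B;Y)_{P_U\times P_U},\\
\overline C_{\COMP}(\cW)&:=\min\Big(
\max_{P_A,\,b\in\bF_p}I(A;Y|B=b)_{P_A},\
\max_{P_B,\,a\in\bF_p}I(B;Y|A=a)_{P_B}\Big).
\end{align}
\end{theorem}

The proof is given in the Appendix. It uses two elementary lemmas, both
proved in Methods.

\subsection{Decoding one digit at a time}
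The senders use two shifts of one random linear code, so that the sum of
their inputs is a codeword labeled by $m=m_A+m_B$. For each position $i$
and each $t\in\bF_p$, the receiver asks whether $m_i=t$. To do so, it
projects onto the span of the typical subspaces of all codewords whose
label has $i$-th digit $t$.

When $t$ is right, this span contains the typical subspace of the actual
codeword. When $t$ is wrong, the span has small dimension and is
independent of the received state. For a finite-dimensional output and a
rate below $\underline C_{\COMP}(\cW)$, each answer is therefore wrong
with exponentially small probability. As there are only $p\ell=O(n)$
questions, the triangle inequality suffices to bound the disturbance
caused by asking them in succession.

\section{Discussion}
Table \ref{Tab} compares this argument with the other routes to the lower
bound known to us. The third and fourth rows are single-sender methods,
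which have to be combined with a random affine code.

\begin{table}[h]
\centering
\caption{Tools used for the lower bound with a finite-dimensional output}
\label{Tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.12\linewidth}p{0.36\linewidth}p{0.42\linewidth}}
\hline
Route & Combining the tests & Reaching the rate $I(A\oplus B;Y)$\\
\hline
\cite{HV} & Hayashi--Nagaoka inequality
 & Quantum Chernoff trace inequality\\
\cite{APP} & Hayashi--Nagaoka inequality
 & Products of noncommuting typical projections, pinching\\
Via \cite{Cheng} & Trace inequality for the pretty-good measurement
 & Quantum Chernoff trace inequality (or quantum Stein's lemma)\\
Via \cite{Sen,Gao} & Noncommutative union bound for exponentially many tests
 & Compression of the state by a noncommuting typical projection\\
This work & Triangle inequality for $O(n)$ tests
 & Counting eigenvalues and dimensions\\
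\hline
\end{tabular}
\end{table}

The saving comes from using a span where the other routes use a sum over
competing codewords. For example, if the states $V_x$ are pure, adding up
the pairwise overlaps gives about $p^\ell(\Tr\Wm^2)^n$. This is small
only at rates below $-\log\Tr\Wm^2$, which is generally less than
$H(\Wm)$. The loss occurs because the atypically large eigenvalues of
$\Wm^{\otimes n}$ are paid for once per codeword, and the earlier tools
in the last column serve to avoid it. The projection onto a span is at
most the identity, so these eigenvalues are paid for only once per
question. Hence the state is never modified in our estimate of a test,
and the eigenbases of $V_x$ and $\Wm$ are never compared.

The affine encoders, the two lemmas, and the idea of decoding digit by
digit with spans are taken from earlier work. Our contribution is the
independence statement that follows \eqref{coset}, and the proof that it
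makes possible. The argument for the upper bound is standard. We do not
optimize the error exponent or treat the non-uniform inputs of
\cite{APP}, neither of which is part of Theorem \ref{T1}. Also, each test
is a collective measurement, and we make no claim about its computational
cost.

\section{Methods}
\subsection{Counting eigenvalues}
In this section, $\cH$ is finite-dimensional. We set
\begin{align}
H_0:=\frac1p\sum_{x\in\bF_p}H(V_x),\qquad H_1:=H(\Wm),
\end{align}
so that $\underline C_{\COMP}(\cW)=H_1-H_0$, and we write
$V^{(n)}_x:=\bigotimes_jV_{x_j}$ for $x\in\bF_p^n$.

We use Hoeffding's bound \cite{Hoeffding} in the following form. For
i.i.d.\ real random variables taking finitely many values and for
$\delta>0$, there is $c>0$ such that, for all $n$, the mean of the first
$n$ variables exceeds its expectation by more than $\delta$ with
probability at most $2^{-cn}$. The same holds for deviations downward.
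It yields two familiar properties of typical subspaces
\cite{Schumacher,Winter}.

\begin{lemma}\label{L1}
Let $\delta>0$, and let $P_x$ be the spectral projection of $V^{(n)}_x$
for the eigenvalues that are at least $2^{-n(H_0+\delta)}$. Then
$\rank P_x\le2^{n(H_0+\delta)}$. Moreover, there is $c>0$ such that, for
all $n$ and all projections $Q$ on $\cH^{\otimes n}$,
\begin{align}
p^{-n}\sum_{x\in\bF_p^n}\Tr V^{(n)}_x(I-P_x)&\le2^{-cn},\label{in}\\
\Tr\Wm^{\otimes n}Q&\le2^{-cn}+2^{-n(H_1-\delta)}\rank Q.\label{out}
\end{align}
\end{lemma}

\begin{IEEEproof}
The rank bound holds because the eigenvalues sum to $1$. For $x\in\bF_p$,
let $\lambda(y|x)$ be the eigenvalues of $V_x$, and draw i.i.d.\ pairs
$(x_j,y_j)$ with distribution $\lambda(y|x)/p$. The variables
$-\log\lambda(y_j|x_j)$ have expectation $H_0$, and the left side of
\eqref{in} is the probability that their mean exceeds $H_0+\delta$. Thus
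\eqref{in} is Hoeffding's bound. Applied to the eigenvalues of $\Wm$, the
downward bound shows that the eigenvalues of $\Wm^{\otimes n}$ above
$2^{-n(H_1-\delta)}$ sum to at most $2^{-cn}$, after decreasing $c$ if
necessary. When $\Tr\Wm^{\otimes n}Q$ is expanded in an eigenbasis of
$\Wm^{\otimes n}$, these eigenvalues contribute at most $2^{-cn}$ and the
others at most $2^{-n(H_1-\delta)}\Tr Q$.
\end{IEEEproof}

\subsection{Successive projections}
The next lemma is the hybrid argument for successive measurements; see
\cite{ANTV,RG}, and \cite{Sen,Gao} for sharper bounds that we do not
need.

\begin{lemma}\label{L2}
For a state $\rho$ and projections $T_1,\ldots,T_N$, the product
$K:=T_N\cdots T_1$ satisfies
\begin{align}
1-\Tr K\rho K^\dagger\le2\sum_{k=1}^N\sqrt{\Tr\rho(I-T_k)}.
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $I-K=\sum_kT_N\cdots T_{k+1}(I-T_k)$. Since projections do not
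increase the Hilbert--Schmidt norm, the triangle inequality gives
\begin{align*}
1-\|K\sqrt\rho\|_2\le\|(I-K)\sqrt\rho\|_2
\le\sum_k\|(I-T_k)\sqrt\rho\|_2 .
\end{align*}
Now use $1-s^2\le2(1-s)$ with $s=\|K\sqrt\rho\|_2$.
\end{IEEEproof}

\appendices
\section{Proof of Theorem \ref{T1}}
The first two subsections assume that $\cH$ is finite-dimensional. The
third removes this assumption.

\subsection{Lower bound}
Since rate $0$ is achievable, it suffices to consider $0<R<H_1-H_0$. Put
$\delta:=(H_1-H_0-R)/3$ and $\ell:=\lfloor nR/\log p\rfloor$, and take
$P_x$ and $c$ from Lemma \ref{L1}.

\emph{Encoders.}
Choose $g_1,\ldots,g_\ell,e_A,e_B\in\bF_p^n$ independently and uniformly,
and let $G$ be the matrix with columns $g_1,\ldots,g_\ell$. For
$u\in\bF_p^\ell$, define
\begin{align}
\phi_A(u):=Gu+e_A,\qquad\phi_B(u):=Gu+e_B,\qquad x(u):=Gu+e_A+e_B.
\end{align}

\emph{Decoder.}
For $1\le i\le\ell$ and $t\in\bF_p$, let $Q_{i,t}$ be the projection onto
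the span of the ranges of all $P_{x(u)}$ with $u_i=t$. The dimension of a
span is at most the sum of the dimensions, so
\begin{align}
\rank Q_{i,t}\le2^{nR}\,2^{n(H_0+\delta)}=2^{n(H_1-2\delta)}.\label{rank}
\end{align}
The receiver performs the $p\ell$ projective measurements
$\{Q_{i,t},I-Q_{i,t}\}$ in a fixed order, reading the first outcome as
``yes''. If the ``yes'' answers occur exactly at
$(1,u_1),\ldots,(\ell,u_\ell)$ for some $u$, it outputs $u$. Otherwise it
outputs $0$.

\emph{Error of one test.}
Fix the messages $m_A,m_B$, and put
\begin{align*}
m:=m_A+m_B,\quad A^n:=\phi_A(m_A),\quad B^n:=\phi_B(m_B),\quad
X:=A^n+B^n=x(m).
\end{align*}
Because of the shifts $e_A$ and $e_B$, the variables $G,A^n,B^n$ are
independent and uniform. Hence $X$ is uniform, and the received state
$\rho:=W^{(n)}_{A^n,B^n}$ satisfies $\bE[\rho|X]=V^{(n)}_X$ and
$\bE\rho=\Wm^{\otimes n}$, where $\bE$ averages over the code.

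If $t=m_i$, the range of $Q_{i,t}$ contains that of $P_X$, and \eqref{in}
gives
\begin{align}
\bE\Tr\rho(I-Q_{i,t})\le\bE\Tr\rho(I-P_X)
=\bE\Tr V^{(n)}_X(I-P_X)\le2^{-cn}.\label{right}
\end{align}

If $t\ne m_i$, put $S:=X+(t-m_i)g_i$. Since $x(u)=X+G(u-m)$,
\begin{align}
\{x(u):u_i=t\}=S+\spn\{g_k:k\ne i\}.\label{coset}
\end{align}
Given $A^n$, $B^n$ and $(g_k)_{k\ne i}$, the vector $S$ is uniform,
because $g_i$ is uniform and $t-m_i\ne0$. So $(S,(g_k)_{k\ne i})$ is
independent of $(A^n,B^n)$. By \eqref{coset} it determines $Q_{i,t}$, and
therefore \emph{$Q_{i,t}$ is independent of $\rho$}. Now \eqref{out} and
\eqref{rank} give
\begin{align}
\bE\Tr\rho\,Q_{i,t}=\bE\Tr\Wm^{\otimes n}Q_{i,t}
\le2^{-cn}+2^{-\delta n}.\label{wrong}
\end{align}

\emph{Total error.}
The receiver outputs $m$ whenever all answers are correct. We apply Lemma
\ref{L2} to the projections of the correct answers, namely $Q_{i,t}$ for
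$t=m_i$ and $I-Q_{i,t}$ for $t\ne m_i$, and average over the code and the
messages. By \eqref{right}, \eqref{wrong} and the concavity of the square
root,
\begin{align}
\bE\,\varepsilon\le2p\ell\sqrt{2^{-cn}+2^{-\delta n}}.
\end{align}
For each $n$, some choice of $(G,e_A,e_B)$ has error at most this bound,
which tends to $0$ because $\ell=O(n)$. Thus $R$ is achievable, and
$C_{\COMP}(\cW)\ge\underline C_{\COMP}(\cW)$.

\subsection{Upper bound}
We use Fano's inequality, the subadditivity of the von Neumann entropy,
and Holevo's bound \cite{Holevo}. The last states that the mutual
information between the label of an ensemble and the outcome of any
measurement is at most the mutual information of the ensemble.

Take any COMP code with error $\varepsilon$. Fix a message $m_B$ whose
conditional error is at most $\varepsilon$, and let $b:=\phi_B(m_B)$.
Subtracting $m_B$ from the decoder's output gives an estimate $\hat M$ of
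the uniform message $M_A$ with error at most $\varepsilon$. Let $A_j$ be
the $j$-th letter of $\phi_A(M_A)$. Given $M_A$, the output is the
product state $\bigotimes_jW_{A_j,b_j}$, so
$H(Y^n|M_A)=\sum_jH(Y_j|A_j)$. Fano's inequality, Holevo's bound and
subadditivity give, in this order,
\begin{align*}
(1-\varepsilon)\ell\log p-1
&\le I(M_A;\hat M)\le H(Y^n)-H(Y^n|M_A)\\
&\le\sum_{j=1}^n\big(H(Y_j)-H(Y_j|A_j)\big)
=\sum_{j=1}^nI(A;Y|B=b_j)_{P_{A_j}}.
\end{align*}
Bounding each term by its maximum, and repeating the argument with the
senders exchanged, we obtain
\begin{align}
(1-\varepsilon)\ell\log p-1\le n\,\overline C_{\COMP}(\cW).\label{conv}
\end{align}
Dividing by $n$ shows that every achievable rate is at most
$\overline C_{\COMP}(\cW)$.

\subsection{Case of an infinite-dimensional output}
Let $\Pi_k$ project onto the first $k$ vectors of an orthonormal basis
$|1\rangle,|2\rangle,\ldots$ of $\cH$. The quantum channels
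\begin{align*}
\Lambda_k(\rho):=\Pi_k\rho\Pi_k+\Tr[\rho(I-\Pi_k)]\,|1\rangle\langle1|
\end{align*}
satisfy $\Lambda_k(\rho)\to\rho$ in trace norm for every state $\rho$,
and the cq-MAC $\cW_k:=\{\Lambda_k(W_{a,b})\}$ has a finite-dimensional
output. The relative entropy is jointly lower semicontinuous in trace
norm, and does not increase under quantum channels \cite{Lindblad,OP}.
These two facts give, respectively,
\begin{align}
\liminf_{k\to\infty}\underline C_{\COMP}(\cW_k)\ge\underline C_{\COMP}(\cW),
\qquad
\overline C_{\COMP}(\cW_k)\le\overline C_{\COMP}(\cW).\label{trunc}
\end{align}
The receiver may apply $\Lambda_k$ to each output, so
$C_{\COMP}(\cW)\ge C_{\COMP}(\cW_k)\ge\underline C_{\COMP}(\cW_k)$, and
the lower bound follows from \eqref{trunc}. For the upper bound, use a
fixed code for $\cW$ on $\cW_k$, with its POVM compressed to the range of
$\Pi_k^{\otimes n}$. Its error tends to the original error $\varepsilon$
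as $k\to\infty$. Hence \eqref{conv} for $\cW_k$, together with
\eqref{trunc}, implies \eqref{conv} for $\cW$. This completes the proof
of Theorem \ref{T1}.

\begin{thebibliography}{99}
\bibitem{WinterMAC} A. Winter, ``The capacity of the quantum
multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 47,
pp. 3059--3065, 2001.

\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two
sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25,
pp. 219--221, 1979.

\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access
channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 3498--3516, 2007.

\bibitem{HV} M. Hayashi and \'A. V\'azquez-Castro, ``Computation-aided
classical-quantum multiple access to boost network communication
speeds,'' arXiv:2105.14505, 2021.

\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity
of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49,
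pp. 1753--1768, 2003.

\bibitem{Aud} K. M. R. Audenaert \emph{et al.}, ``Discriminating states:
The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol. 98, 160501,
2007.

\bibitem{APP} T. A. Atif, A. Padakandla, and S. S. Pradhan, ``Computing
sum of sources over a classical-quantum MAC,'' arXiv:2103.02082, 2021.

\bibitem{SAPP} M. A. Sohail, T. A. Atif, S. S. Pradhan, and
A. Padakandla, ``Unified approach for computing sum of sources over
CQ-MAC,'' arXiv:2202.10403, 2022.

\bibitem{Cheng} H.-C. Cheng, ``Simple and tighter derivation of
achievability for classical communication over quantum channels,''
arXiv:2208.02132, 2022.

\bibitem{Sen} P. Sen, ``Achieving the Han-Kobayashi inner bound for the
quantum interference channel by sequential decoding,'' arXiv:1109.0802,
2011.

\bibitem{Gao} J. Gao, ``Quantum union bounds for sequential projective
measurements,'' arXiv:1410.5688, 2014.

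\bibitem{Winter} A. Winter, ``Coding theorem and strong converse for
quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 45,
pp. 2481--2485, 1999; arXiv:1409.2536.

\bibitem{Farkas} L. Farkas, ``Reaching the Holevo capacity via von
Neumann measurement, and its use,'' arXiv:0704.2513, 2007.

\bibitem{RG} M. Rosati and V. Giovannetti, ``Achieving the Holevo bound
via a bisection decoding protocol,'' arXiv:1506.04999, 2015.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58,
pp. 13--30, 1963.

\bibitem{Schumacher} B. Schumacher, ``Quantum coding,'' \emph{Phys. Rev.
A}, vol. 51, pp. 2738--2747, 1995.

\bibitem{ANTV} A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani,
``Dense quantum coding and quantum finite automata,'' \emph{J. ACM},
vol. 49, pp. 496--511, 2002.

\bibitem{Holevo} A. S. Holevo, ``Bounds for the quantity of information
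transmitted by a quantum communication channel,'' \emph{Probl. Inf.
Transm.}, vol. 9, pp. 177--183, 1973.

\bibitem{Lindblad} G. Lindblad, ``Completely positive maps and entropy
inequalities,'' \emph{Commun. Math. Phys.}, vol. 40, pp. 147--151, 1975.

\bibitem{OP} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use}.
Springer, 1993.
\end{thebibliography}
\end{document}
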